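\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\capa}{\mathit{cap}}

\begin{document}

\title{Nonuniform Bribery of Weighted Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider elections in which each voter divides $k$ points among
  the candidates and has a separate price for moving a point between
  each pair of them. Faliszewski showed that, for unweighted voters,
  bribery in this model is solvable in time polynomial in $k$ and the
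  input size. We extend his theorem to positive integer weights and to
  $k$ written in binary. Let $W$ be the largest weight. For any fixed
  number of distinct weights, we find in polynomial time a bribery that
  respects the budget and gives the preferred candidate a margin within
  $W-1$ of the best that the budget can buy. For unweighted voters the
  algorithm is thus exact. We prove that for every fixed $W\geq 2$ the
  bound $W-1$ cannot be lowered unless $\p=\np$, even for plurality.
  For arbitrary weights and each fixed $\varepsilon>0$, we achieve the
  bound $(1+\varepsilon)(W-1)$ in polynomial time.
\end{abstract}

\section{Introduction}

Groups of agents often make their decisions by voting, and when they
do, someone usually has an interest in changing the result. A line of
research that goes back to Bartholdi, Tovey, and Trick~\cite{BTT89}
asks how hard it is to plan such a change. In the bribery problem, due
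to Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH09}, an outside
agent spends a limited budget on altering votes so that a preferred
candidate $p$ wins. The same problem describes a campaign that has to
decide whom to persuade, and of what.

The effort needed to persuade a voter depends on what the voter is
asked to do. Faliszewski's nonuniform bribery~\cite{Fal07} takes this
into account. Each voter distributes $k$ points, at most $b$ per
candidate, and names a price for moving a point from any one candidate
to any other. The main theorem of~\cite{Fal07} solves this problem in
time polynomial in the input size and in the value of $k$, provided
that the voters are unweighted. For weighted voters that paper proves
$\np$-completeness, already for plurality, and gives approximation
schemes for two restricted kinds of prices.

Consider, however, a cooperative with thousands of members, each of
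whom has a voting weight between one and ten. Someone planning a
campaign there may be content with a lead that is a few points short
of optimal, as long as the budget is kept. $\np$-completeness does not
tell us whether such a plan can be found. We therefore ask how much of
$p$'s \emph{margin}, its score minus that of its strongest rival, an
efficient algorithm has to give up. An algorithm that gives up nothing
for unit weights in particular solves Faliszewski's problem.

Later work on bribery has mostly taken other directions. Prices that
depend on the requested change were carried over to rankings in swap
bribery~\cite{EFS09}, which has been studied for few
candidates~\cite{KKM20} and for a continuum of voters~\cite{KMVS26}.
Linear programming yields approximations of the cost for shift
bribery~\cite{FMS21} and for weighted bribery with one price per
voter~\cite{KHH19}, as well as additive approximations of the strongest
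rival's score in coalitional manipulation~\cite{KHH17}.

The results closest to our question come from scheduling. A weighted
plurality voter resembles a job, and a rival resembles a machine. The
rounding theorems of Lenstra, Shmoys, and Tardos~\cite{LST90} and, with
costs, of Shmoys and Tardos~\cite{ST93} overload a machine by at most
the size of one job. Bez\'akov\'a and Dani~\cite{BD05} bound the
underload in the same way. In an election both errors count, because a
rival may gain while $p$ loses. If $W$ is the largest weight, this
approach thus gives up about $2W$. On the negative side, scaling the
hardness proof of~\cite{LST90} shows that one has to give up at least
$\lfloor W/2\rfloor$ unless $\p=\np$.

In this paper we show that, for every fixed $W$ and assuming
$\p\neq\np$, the answer is exactly $W-1$. Our algorithm attains this
bound in polynomial time whenever the number of distinct weights is
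fixed. For arbitrary weights we attain $(1+\varepsilon)(W-1)$ for each
fixed $\varepsilon>0$. The budget is never exceeded, and all numbers,
including $k$, may be written in binary. For unweighted voters the
dependence on $k$ can also be removed by the binary search that Ahuja,
Orlin, Sechi, and Zuddas~\cite{AOSZ99} use for equal flows, so the
substance of our results lies in the weights. The two main new
ingredients are a rounding step that makes the loss of $p$ an
arbitrarily small fraction of $W$, and the matching lower bound.

\section{Preliminaries}

We first recall the elections of~\cite{Fal07} and then state the known
results that we use.

There is a set $C$ of $m\geq2$ candidates, one of whom is the preferred
candidate $p$. The others are called \emph{rivals}. The voters are
numbered $1,\ldots,n$ and have integer weights
\[ W=w_1\geq w_2\geq\cdots\geq w_n\geq 1. \]

\begin{definition}
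  In a weighted $(k,b)$-election, the ballot of a voter gives each
  candidate an integer number of points between $0$ and $b$, and $k$
  points in total. In the free-form variant the total is at most $k$.
  A point from voter $v$ adds $w_v$ to the score of the candidate who
  receives it. The candidates with the highest score win.
\end{definition}

Plurality, $t$-approval, and veto are the $(1,1)$-, $(t,1)$-, and
$(m-1,1)$-elections, and approval is the free-form $(m,1)$-election. To
treat both variants together we use a set $S$ of \emph{slots}.
Ordinarily $S=C$. In the free-form variant $S$ has one more element,
which holds the unused points and is not subject to the bound $b$. The
ballot of voter $v$ is then a vector $(a_{vi})_{i\in S}$ with sum $k$.

We use two standard facts. If a network with integer supplies, integer
lower and upper bounds on its arcs, and nonnegative costs has a
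feasible real flow, then it has a minimum-cost flow that is integral,
and one can be found in polynomial time~\cite{AMO93}. Also, a vertex
that minimizes a linear function over a nonempty rational polytope can
be found in polynomial time. In both cases the numbers may be given in
binary. We need two further theorems.

\begin{theorem}[Lenstra~\cite{Len83}; see also~\cite{BFNST20}]
  \label{thm:lenstra}
  For some computable function $g$, a mixed integer linear program of
  encoding length $L$, with $r$ integer variables and any number of
  real variables, can be solved optimally in time $g(r)L^{O(1)}$.
\end{theorem}

\begin{theorem}[Bellare et al.~\cite{BGLR93}; see also~\cite{DS14}]
  \label{thm:cover}
  Fix an integer $q\geq1$. Given a family $\mathcal X$ of subsets of a
  finite set $U$ and a positive integer $\tau$, it is $\np$-hard to
  distinguish the case where at most $\tau$ of the sets suffice to
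  cover $U$ from the case where every cover has more than $q\tau$ sets.
\end{theorem}

We write $\fr(\xi)=\xi-\lfloor\xi\rfloor$ for the fractional part of a
real number $\xi$.

\section{Nonuniform Bribery with Weights}

An instance $I$ of (free-form) $(k,b)$-weighted-bribery consists of an
election as above, a budget $B\in\naturals$, and for each voter $v$ a
price function $\pi_v\colon S\times S\to\naturals$ with $\pi_v(i,i)=0$.
All numbers, including $k$ and $b$, are part of the input and are
written in binary. The length of the input is $|I|$.

A \emph{bribery} is a vector $z$ of nonnegative integers $z_{vij}$,
where $z_{vij}$ is the number of points that voter $v$ moves from slot
$i$ to slot $j$, and $z_{vii}$ counts the points that stay. We write
$x_{vj}=\sum_i z_{vij}$ for the resulting ballots, and we require
\[
  \sum_{j\in S} z_{vij}=a_{vi}\quad(i\in S),
  \qquad\qquad x_{vc}\leq b\quad(c\in C)
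\]
for every voter $v$. This is the model of~\cite{Fal07}, in which no
point is moved twice. A \emph{fractional bribery} is a nonnegative real
vector that satisfies the same constraints. The ballots that result
from $z'$ and $\bar z$ are denoted by $x'$ and $\bar x$. The cost of
$z$ and the score of a candidate $c$ are
\[
  \cost(z)=\sum_{v,i,j}\pi_v(i,j)z_{vij},\qquad\qquad
  y_c(z)=\sum_v w_vx_{vc}.
\]
The \emph{margin} of $z$ is $y_p(z)-\max_{c\neq p}y_c(z)$. Let $\mu^*$
be the largest margin of a bribery of cost at most $B$. The decision
problem of~\cite{Fal07} asks whether $\mu^*\geq0$.

Our main result is the following.

\begin{theorem}
  \label{thm:main}
  There is a computable function $f$ for which the following holds.
  Given an instance $I$ of $(k,b)$-weighted-bribery or of its free-form
  variant, with $d$ distinct weights of which $W$ is the largest, one
  can find
  \begin{enumerate}
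  \item[(a)] a bribery of cost at most $B$ and margin at least
    $\mu^*-(W-1)$, in time $f(d)\,|I|^{O(1)}$;
  \item[(b)] for any $0<\varepsilon\leq1$, a bribery of cost at most
    $B$ and margin at least $\mu^*-(1+\varepsilon)(W-1)$, in time
    $f(\lceil1/\varepsilon\rceil)\,|I|^{O(1)}$.
  \end{enumerate}
  The exponents of $|I|$ are absolute constants.
\end{theorem}

For unweighted voters $d=W=1$, and part (a) computes $\mu^*$ in
polynomial time. This gives Theorem~3.1 of~\cite{Fal07} with $\log k$
in place of $k$ in the running time.

Before the proof, let us see why it is not enough to round a best
fractional bribery. Take a plurality election with rivals
$c_0,\ldots,c_W$ and two voters of weight $W$. The first votes for
$c_0$. The second votes for $c_1$ and will move to any of
$c_2,\ldots,c_W$ for free. Every other move costs $W$, and $B=W-1$.
Then $\mu^*=-W$. A fractional bribery, however, can move $1-1/W$ of the
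first voter's point to $p$ and spread the second voter's point evenly,
which gives margin $W-2$. The fractional optimum can thus be off by
$2(W-1)$.

We use a stronger relaxation. Suppose that the voters are partitioned
into \emph{classes}, each consisting of consecutively numbered voters.
The \emph{total} of a class $H$ is $\sum_{v\in H}x_{vp}$. A fractional
bribery is \emph{class-integral} if all class totals are integers, and
it \emph{splits} $H$ if $x_{vp}\notin\integers$ for some $v\in H$. We
will optimize over class-integral fractional briberies. Integrality of
the count in each size class was used by Buchem et al.~\cite{BRVW21}
for identical machines, and mixed programs with few integer variables
were applied to bribery by Bredereck et al.~\cite{BFNST20}. We impose
integrality of these counts for $p$ alone, so the number of integer
variables does not depend on the number of candidates.

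The proof rests on two lemmas. The first adapts the rounding of Shmoys
and Tardos~\cite{ST93} to the network of~\cite{Fal07}.

\begin{lemma}
  \label{lem:round}
  Suppose that the weights within each class differ by at most
  $\delta$. Given a rational class-integral fractional bribery $z$ that
  splits $\gamma$ classes, one can find in polynomial time a bribery
  $z'$ such that $\cost(z')\leq\cost(z)$,
  $x'_{vj}\leq\lceil x_{vj}\rceil$ for all $v$ and $j$, and
  \[
    y_p(z')\geq y_p(z)-\gamma\delta,\qquad\qquad
    y_c(z')<y_c(z)+W\quad\text{for each rival }c.
  \]
\end{lemma}

\begin{proof}
  Let $s_{vj}=\sum_{u\leq v}x_{uj}$. We build a network with a sink of
  demand $nk$ and three nodes $\alpha_{vj}$, $\alpha'_{vj}$,
  $\alpha''_{vj}$ for each voter $v$ and slot $j$. Node $\alpha_{vi}$
  has supply $a_{vi}$. There are three kinds of arcs:
  \begin{itemize}
  \item from $\alpha_{vi}$ to $\alpha'_{vj}$, with bounds $0$ and $k$
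    and cost $\pi_v(i,j)$;
  \item from $\alpha'_{vj}$ to $\alpha''_{vj}$, with bounds
    $\lfloor x_{vj}\rfloor$ and $\lceil x_{vj}\rceil$ and cost $0$;
  \item from $\alpha''_{vj}$ to $\alpha''_{v+1,j}$, or to the sink if
    $v=n$, with bounds $\lfloor s_{vj}\rfloor$ and
    $\lceil s_{vj}\rceil$ and cost $0$.
  \end{itemize}
  Sending $z_{vij}$, $x_{vj}$, and $s_{vj}$ along these arcs gives a
  feasible flow of cost $\cost(z)$. Compute an integral minimum-cost
  flow and let $z'$ be its values on the arcs of the first kind. Since
  $x'_{vc}\leq\lceil x_{vc}\rceil\leq b$ for each candidate $c$, this
  is a bribery, and $\cost(z')\leq\cost(z)$.

  Put $e_{vc}=\sum_{u\leq v}x'_{uc}-s_{vc}$. By the bounds on the arcs
  of the third kind, $|e_{vc}|<1$, and $e_{vc}=0$ whenever $s_{vc}$ is
  an integer. With $w_{n+1}=0$, summation by parts gives
  \[
    y_c(z')-y_c(z)=\sum_{v=1}^n (w_v-w_{v+1})\,e_{vc}.
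  \]
  The coefficients $w_v-w_{v+1}$ are nonnegative and add up to $W$,
  which proves the bound for the rivals. As $z$ is class-integral,
  $s_{vp}$ is an integer unless $v$ lies in a split class and is not
  its last voter. The coefficients of such voters add up to at most
  $\delta$ in each split class. This proves the bound for $p$.
\end{proof}

Narrow classes do not help by themselves. If there are $r$ classes of
width $W/r$ and all of them are split, then the lemma still allows $p$
to lose $W$. The next lemma reduces the number of split classes to a
constant that does not depend on $r$, at a small expense in the rivals'
scores. Its proof uses iterative relaxation~\cite{LRS11} and a count of
fractional parts in the style of Bansal, Khandekar, and
Nagarajan~\cite{BKN09}.

\begin{lemma}
  \label{lem:sparse}
  Given a rational class-integral fractional bribery $z$ and a positive
  integer $t$, one can find in polynomial time a rational
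  class-integral fractional bribery $\bar z$ such that
  \begin{enumerate}
  \item[(i)] $\cost(\bar z)\leq\cost(z)$ and $y_p(\bar z)=y_p(z)$;
  \item[(ii)] each rival $c$ satisfies $y_c(\bar z)=y_c(z)$ or
    $\sum_v w_v\lceil\bar x_{vc}\rceil\leq y_c(z)+(1+1/t)W$;
  \item[(iii)] $\bar z$ splits at most $t+1$ classes.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We maintain a fractional bribery $\bar z$, initially $z$, and a set
  $A$ of rivals, initially all of them. For a slot $j$ we write
  \[ \sigma_j=\sum_v\bigl(\lceil\bar x_{vj}\rceil-\bar x_{vj}\bigr), \]
  always with respect to the current $\bar z$. In each round we form
  the polytope $Q$ of those fractional briberies $z'$ that have the
  same class totals as $z$ and satisfy
  \[
    \lfloor\bar x_{vj}\rfloor\leq x'_{vj}\leq\lceil\bar x_{vj}\rceil
    \quad\text{for all }v,j,\qquad\qquad
    y_c(z')=y_c(z)\quad\text{for }c\in A\cup\{p\}.
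  \]
  This polytope contains $\bar z$. We replace $\bar z$ with a vertex of
  $Q$ of minimum cost. If now $\sigma_c\leq1+1/t$ for some $c\in A$,
  we remove one such $c$ from $A$ and begin another round. Otherwise we
  stop.

  There are at most $m$ rounds. Each polytope is described by the
  input, the totals and scores of $z$, and integers between $0$ and
  $k$, so the running time is polynomial. Class-integrality and (i)
  hold throughout. A rival that remains in $A$ satisfies the first
  alternative in (ii). At the moment when a rival $c$ is removed,
  \[
    \sum_v w_v\lceil\bar x_{vc}\rceil\leq y_c(\bar z)+W\sigma_c
    \leq y_c(z)+(1+1/t)W,
  \]
  and the numbers $\lceil\bar x_{vc}\rceil$ never increase. This proves
  (ii).

  It remains to prove (iii). From now on $\bar z$, $A$, and $Q$ have
  their final values. Let $\gamma$ be the number of split classes and
  let $F=\{(v,j):\bar x_{vj}\notin\integers\}$.

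  We partition $F$ into \emph{blocks}. For each voter $v$, form a
  bipartite graph with a left and a right copy of $S$, joining left
  node $i$ to right node $j$ if $\bar z_{vij}\notin\integers$. Two
  pairs $(v,j),(v,j')\in F$ lie in the same block if the right nodes
  $j$ and $j'$ lie in the same component of this graph. Pairs of
  different voters lie in different blocks. Let $\beta$ be the number
  of blocks.

  The sum of $\bar x$ over a block is an integer. To see this, take the
  corresponding component. Modulo $1$, the sum of $\bar x_{vj}$ over
  its right nodes equals the sum of $\bar z_{vij}$ over its edges,
  which equals the sum of the integers $a_{vi}$ over its left nodes.
  Right nodes $j$ with $(v,j)\notin F$ contribute integers and can be
  left out.

  Now consider vectors $h$, indexed by pairs $(v,j)$ and equal to zero
  outside $F$, that satisfy the following homogeneous equations:
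  \begin{itemize}
  \item the sum of $h$ over each block is zero;
  \item $\sum_{v\in H}h_{vp}=0$ for each split class $H$;
  \item $\sum_v w_vh_{vc}=0$ for each $c\in A\cup\{p\}$.
  \end{itemize}
  We claim that $h=0$ is the only solution. If $(v,j)$ and $(v,j')$ are
  distinct pairs in one block, then the right nodes $j$ and $j'$ are
  joined by a path of even length. Adding $+1$ and $-1$ alternately to
  the entries of $\bar z$ along this path raises $\bar x_{vj}$ by one
  and lowers $\bar x_{vj'}$ by one. It changes no other entry of
  $\bar x$ and none of the sums $\sum_\ell\bar z_{vi\ell}$. By taking
  linear combinations of such changes, we obtain for any solution $h$ a
  vector $D$, supported on the noninteger entries of $\bar z$, with
  \[ \sum_j D_{vij}=0\qquad\text{and}\qquad\sum_i D_{vij}=h_{vj}. \]
  Both vectors $\bar z\pm\theta D$ satisfy all the equations that
  define $Q$. Each inequality that defines $Q$ compares one entry of
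  $z'$ or of $x'$ with an integer, and only noninteger entries change.
  Hence both vectors lie in $Q$ for small $\theta>0$. Since $\bar z$ is
  a vertex, $D=0$, and so $h=0$, as claimed. There must therefore be at
  least as many equations as unknowns:
  \begin{equation}
    \label{eq:rank}
    |F|\leq\beta+\gamma+|A|+1.
  \end{equation}

  If a nonempty collection of noninteger numbers $\xi$ has an integer
  sum, then $\sum\fr(\xi)$ and $\sum(1-\fr(\xi))$ are positive
  integers, and so
  \begin{equation}
    \label{eq:one}
    \sum\fr(\xi)\geq1\qquad\text{and}\qquad\sum(1-\fr(\xi))\geq1.
  \end{equation}
  This applies to each block, and also to the noninteger numbers
  $\bar x_{vp}$ of each split class. Writing
  $\sigma=\sum_{j\in S\setminus\{p\}}\sigma_j$, we get
  \[
    |F|=\sum_{(v,j)\in F}\fr(\bar x_{vj})+\sigma_p+\sigma
    \geq\beta+\gamma+\sigma.
  \]
  Together with~\eqref{eq:rank} this gives $\sigma\leq|A|+1$. Because
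  the algorithm stopped, we also have $\sigma\geq(1+1/t)|A|$. Thus
  $|A|\leq t$ and $\sigma\leq t+1$.

  Finally, we show that $\gamma\leq\sigma$. Let $(v,p)\in F$. By the
  second inequality in~\eqref{eq:one}, the other pairs in its block
  contribute at least $1-(1-\fr(\bar x_{vp}))=\fr(\bar x_{vp})$ to
  $\sigma$. The blocks of different voters are disjoint, so
  $\sigma\geq\sum_v\fr(\bar x_{vp})$. By the first inequality
  in~\eqref{eq:one}, each split class contributes at least $1$ to this
  sum. Hence $\gamma\leq\sigma\leq t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For a partition of the voters into $r$ classes, consider the
  following program. We maximize $y_p(z)-K$ over integers $K$ and
  class-integral fractional briberies $z$, subject to
  \[
    \cost(z)\leq B\qquad\text{and}\qquad
    y_c(z)\leq K\quad\text{for each rival }c.
  \]
  This is a mixed integer linear program with $r+1$ integer variables,
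  namely $K$ and the class totals. Its value is finite. It is also at
  least $\mu^*$, because an optimal bribery is feasible when $K$ is the
  highest score of a rival. We find an optimal solution $(z,K)$ by
  Theorem~\ref{thm:lenstra}. By fixing the integer variables and
  solving the remaining linear program, we may assume that $z$ is
  rational and has polynomial length.

  For part (a), we form one class for each of the $d$ weights and apply
  Lemma~\ref{lem:round} to $z$ with $\delta=0$. The resulting bribery
  $z'$ costs at most $B$ and has $y_p(z')\geq y_p(z)$. Each rival's
  score is an integer smaller than the integer $K+W$. The margin is
  therefore at least $y_p(z)-(K+W-1)\geq\mu^*-(W-1)$.

  For part (b), let $t=3\lceil1/\varepsilon\rceil$. If $W\leq t(t+1)$,
  then $d\leq t(t+1)$ and we use part (a). Otherwise we put
  $\delta=W/(t(t+1))$ and group the voters by the value of
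  $\lceil w_v/\delta\rceil$. This gives at most $t(t+1)$ classes, and
  the weights within a class differ by at most $\delta$. We solve the
  program, apply Lemma~\ref{lem:sparse} to $z$ to obtain $\bar z$, and
  apply Lemma~\ref{lem:round} to $\bar z$ to obtain a bribery $z'$. Its
  cost is at most $B$, and
  \[ y_p(z')\geq y_p(z)-(t+1)\delta=y_p(z)-W/t. \]
  A rival $c$ with $y_c(\bar z)=y_c(z)$ has $y_c(z')<K+W$. For any
  other rival, Lemma~\ref{lem:sparse}(ii) gives
  \[ y_c(z')\leq\sum_v w_v\lceil\bar x_{vc}\rceil\leq K+(1+1/t)W. \]
  So the margin of $z'$ is at least $\mu^*-(1+2/t)W$. Since
  $W-1\geq t(t+1)$ and $t\geq3$,
  \[
    \Bigl(1+\frac2t\Bigr)W
    \leq\Bigl(1+\frac2t\Bigr)\Bigl(1+\frac1{t(t+1)}\Bigr)(W-1)
    \leq\Bigl(1+\frac3t\Bigr)(W-1)\leq(1+\varepsilon)(W-1).
  \]
  In both parts, everything except the one use of
  Theorem~\ref{thm:lenstra} takes polynomial time.
\end{proof}

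In particular, if the budget suffices for a large enough lead, then the
algorithm makes $p$ a winner.

\begin{corollary}
  \label{cor:win}
  Consider weighted plurality, veto, approval, $t$-approval, or any
  other (free-form) $(k,b)$-election. For each fixed $\varepsilon>0$, a
  bribery of cost at most $B$ that makes $p$ a winner can be found in
  polynomial time whenever $\mu^*\geq(1+\varepsilon)(W-1)$. If the
  number of distinct weights is fixed, then $\mu^*\geq W-1$ suffices.
\end{corollary}

We next show that the bound $W-1$ cannot be improved even by one point.
For plurality with $W=2$ this is the scheduling lower bound
of~\cite{LST90}. We do not know of an earlier proof for larger $W$.

\begin{theorem}
  \label{thm:hard}
  Fix an integer $W\geq2$. For $(1,1)$-weighted-bribery it is
  $\np$-hard to distinguish $\mu^*\geq0$ from $\mu^*\leq-(W-1)$, even
  if all weights are in $\{1,W-1,W\}$, all prices are in $\{0,1\}$, and
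  $B=0$. The same holds for (free-form) $(k,b)$-elections with any
  fixed $k$ and $b$, for approval, and for veto.
\end{theorem}

The reduction exploits the fact that $W$ voters of weight $W-1$ weigh
as much as $W-1$ voters of weight $W$. This lets us build a chain of
candidates that accepts one additional voter at each link and passes on
only $W-1$ voters at its end. On the other hand, once a single voter
has entered the chain, some voter has to leave at its end, unless a
candidate on the way gets at least $W-1$ points ahead of $p$.

\begin{proof}
  Put $q=W-1$ and let $(U,\mathcal X,\tau)$ be an instance of the
  problem in Theorem~\ref{thm:cover}. We may assume that $U$ and all
  sets in $\mathcal X$ are nonempty, that $\tau\leq|\mathcal X|$, and
  that each $e\in U$ belongs to $d_e\geq1$ sets. Fix an order on the
  elements of each set. We create the following rivals, each with a
  \emph{capacity}:
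  \begin{itemize}
  \item a rival $e$ for each $e\in U$, with capacity $(d_e-1)q$;
  \item a \emph{gate} $g_{X,e}$ for each $X\in\mathcal X$ and $e\in X$,
    with capacity $qW$;
  \item \emph{relays} $r_{X,e,1},\ldots,r_{X,e,q}$ for each gate
    $g_{X,e}$, each with capacity $W$;
  \item one \emph{collector}, with capacity $\tau q^2$.
  \end{itemize}
  The \emph{successor} of $g_{X,e}$ is the gate $g_{X,e'}$ of the next
  element $e'$ of $X$, or the collector if $e$ is the last element of
  $X$.

  For each $X\in\mathcal X$ and $e\in X$ we create the following
  \emph{movable} voters, which we say belong to $X$:
  \begin{itemize}
  \item an \emph{element voter} of weight $q$, who votes for $e$ and
    can move to $g_{X,e}$;
  \item for each $\ell=1,\ldots,q$, a \emph{heavy voter} of weight $W$,
    who votes for $g_{X,e}$ and can move to $r_{X,e,\ell}$;
  \item for each $\ell=1,\ldots,q$, a \emph{light voter} of weight $q$,
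    who votes for $r_{X,e,\ell}$ and can move to the successor of
    $g_{X,e}$.
  \end{itemize}
  These moves are free, all other moves in the election cost $1$, and
  $B=0$. The \emph{load} of a rival is the total weight of the movable
  voters who vote for it. Let $\capa(c)$ be the capacity of rival $c$
  and let $K\geq W$ be the largest capacity. We add $K$ voters of
  weight $1$ who vote for $p$, and for each rival $c$ we add
  $K-\capa(c)$ voters of weight $1$ who vote for $c$. None of them can
  be bribed within the budget. So after any bribery of cost $0$, the
  difference $y_c-y_p$ equals the load of $c$ minus its capacity. The
  construction takes polynomial time.

  Suppose that there is a cover with at most $\tau$ sets. Move all the
  voters that belong to these sets, and no others. Each rival $e\in U$
  loses an element voter and so has load at most $(d_e-1)q$. For a set
  in the cover, each gate has one element voter and at most $q$ light
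  voters, which is a load of at most $q+q^2=qW$, and each relay has
  load $W$. For a set outside the cover, each gate has load $qW$ and
  each relay has load $q$. The collector has load at most $\tau q^2$.
  No capacity is exceeded, so $\mu^*\geq0$.

  Conversely, suppose that $\mu^*>-q$. Then some bribery of cost $0$
  leaves every rival $c$ with load less than $\capa(c)+q$. This has
  three consequences. No rival $e\in U$ keeps all its $d_e$ element
  voters. A gate that receives a voter does not keep all its $q$ heavy
  voters. A relay that receives its heavy voter does not keep its light
  voter.

  Call a set \emph{used} if one of its element voters moves. By the
  first consequence, the used sets cover $U$. By the other two, if a
  gate of $X$ receives a voter, then its successor receives a light
  voter that belongs to $X$. Following the gates of a used set in
  order, we see that the collector receives a light voter from each
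  used set. The collector's load is less than $\tau q^2+q$, so at most
  $q\tau$ sets are used. Therefore, if every cover has more than
  $q\tau$ sets, then $\mu^*\leq-q$. This proves the theorem for
  plurality.

  For the other formats we keep the same free moves and charge $1$ for
  every other move, including those that involve the slot of unused
  points. For fixed $k$ and $b$, each voter gives its remaining $k-1$
  points to $k-1$ new candidates of its own, one point to each. These
  candidates have scores at most $W\leq K$, so they never beat $p$. For
  approval, the remaining points are left unused. For veto, a movable
  voter whose free move leads from $c$ to $c'$ initially vetoes $c'$.
  The move makes it veto $c$ instead, which changes the scores exactly
  as before. We replace the unbribable voters by unbribable veto voters
  of weight $1$. Each of them lowers one candidate by one point
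  relative to all the others, so polynomially many suffice to give all
  the initial differences $y_c-y_p$ the values that they had under
  plurality.
\end{proof}

An algorithm that respects the budget and guarantees a margin of at
least $\mu^*-(W-2)$ would distinguish the two cases of
Theorem~\ref{thm:hard}. Since $d\leq W$, Theorem~\ref{thm:main}(a) now
gives the exact threshold.

\begin{corollary}
  Assume that $\p\neq\np$, and fix integers $W\geq1$ and $\ell\geq0$.
  There is a polynomial-time algorithm that, for every instance of
  (free-form) $(k,b)$-weighted-bribery with weights at most $W$, finds
  a bribery of cost at most $B$ and margin at least $\mu^*-\ell$ if and
  only if $\ell\geq W-1$.
\end{corollary}

As the budget in Theorem~\ref{thm:hard} is zero, the lower bound
remains valid for algorithms that may exceed the budget by any
multiplicative factor. Adding $W-2$ unbribable votes of weight $1$ for
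$p$ to the plurality instance shows that the condition $\mu^*\geq W-1$
in Corollary~\ref{cor:win} cannot be weakened to $\mu^*\geq W-2$ for
any $W\geq2$, unless $\p=\np$.

\section{Discussion and Open Problems}

The algorithm of~\cite{Fal07} for unweighted nonuniform bribery is the
first case of a more general statement. For weights bounded by a
constant $W$, the best margin can be approached to within $W-1$ in
polynomial time, and no closer unless $\p=\np$. For unbounded weights
the same guarantee holds up to a factor of $1+\varepsilon$, for each
fixed $\varepsilon>0$.

Our lower bound also has a reading in scheduling. Each movable voter in
its proof chooses between two rivals. If we drop $p$ and its voters and
view the rivals as machines, we obtain an instance of graph
balancing~\cite{EKS14}. Thus, for integer job sizes bounded by a fixed
$W\geq2$, it is $\np$-hard to approximate the makespan within an
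additive $W-2$, even if each job can run on at most two machines. The
makespan of these instances is large compared with $W$, so this does
not improve the known multiplicative lower bound of $3/2$.

We leave two questions open. The first is whether the bound $W-1$
itself can be attained in polynomial time when the number of distinct
weights is unbounded. The second, weaker one is whether the running
time in Theorem~\ref{thm:main}(b) can be made polynomial in
$1/\varepsilon$. In our algorithm only the mixed integer program, with
its $O(1/\varepsilon^2)$ integer variables, stands in the way.

\end{document}
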